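# Choosing the Step to Make Block Quasi-Newton Updates Symmetric and Positive Definite

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A block quasi-Newton update for minimizing $p$ functions can be symmetric and positive definite, and satisfy the secant condition for a step $s$ of rank $p$, only if $s^Ty$ is symmetric and positive definite. We ask whether this can be arranged by the choice of step, as it is by a line search when $p=1$. For strongly convex functions, every step of full rank acquires the property when its columns are mixed by a suitable orthogonal matrix. For smooth functions of superlinear growth, convex or not, every search subspace of dimension $p$ contains a step with $s^Ty=I$. There is a cost in descent. For strictly convex quadratics with different Hessians, any one function can keep any fraction below $1/2$ of its available decrease, and $1/2$ is best possible. For nonquadratic functions no positive fraction can be guaranteed. We therefore record the secant pair at an auxiliary step in the search subspace. With exact subspace searches, the resulting block-BFGS algorithm converges globally on smooth strongly convex functions. If the auxiliary steps tend to zero, its asymptotic rate is bounded in terms of $p$ and the disagreement among the Hessians at the minimizers, and it is superlinear when they agree.

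## 1. INTRODUCTION

O'Leary and Yeremin [8] introduced block quasi-Newton algorithms that minimize $p$ functions at once with a single approximate Hessian. They had two kinds of problem in mind. In the first, the functions

$$f_i(x)=f(x)+b_i^Tx+c_i,\qquad i=1,\dots,p,$$

differ by affine terms. Their minimizers are different, and in general so are the Hessians there. In the second, the functions are translates of one function, and the Hessians at the minimizers agree.

The symmetric updates of [8] depend on the assumption $s^Ty=y^Ts$, where the columns of $s$ are the steps and those of $y$ are the changes in the gradients. This holds for quadratics with a common Hessian, but usually fails otherwise. Since the work of Schnabel [9], the remedies have been to alter $y$, to weaken the secant condition, or to use second derivatives [3, 4, 7, 10]. All of these treat the steps as given.

When $p=1$, the corresponding condition $s^Ty>0$ is not assumed. It is enforced by the line search, together with a sufficient decrease in the function [12]. The algorithms of [8] have a free $p\times p$ matrix in place of the step length, and symmetry imposes only $p(p-1)/2$ equations. Can this matrix do the work of the line search? The question does not seem to have been considered. We show that the matrix can secure symmetry and positive definiteness, but that in general it cannot secure sufficient decrease at the same time.

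Section 2 constructs the steps and studies the decrease that they allow. Section 3 uses them in a convergent algorithm for strongly convex functions. Section 4 contains examples that limit the constants, and the last section compares the results with earlier work.

## 2. THE CHOICE OF STEP IN THE BLOCK QUASI-NEWTON FAMILY

Let $f_1,\dots,f_p:R^n\to R$ be continuously differentiable. No relation among them is needed. We describe one iteration, omitting its index and marking updated quantities with a bar. The current points are $x_i$, the gradients $g_i=\nabla f_i(x_i)$ are the columns of $g$, and $B$ is symmetric positive definite. The search directions $\hat s=-B^{-1}g$ span a subspace $\mathcal S$, which in this section has dimension $p$. A step is a matrix $s=\hat s\alpha$ with $\alpha\in R^{p\times p}$. It determines the matrix $y$ with columns

$$y_i=\nabla f_i(x_i+s_i)-g_i .$$

We call the step *admissible* if $s^Ty$ is symmetric and positive definite. If $s$ has full rank, this is clearly necessary for the existence of a symmetric positive definite $\bar B$ with $\bar Bs=y$. It is also sufficient [9], as the block-BFGS formula shows:

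$$\bar B=B-Bs(s^TBs)^{-1}s^TB+y(s^Ty)^{-1}y^T. \tag{1}$$

Indeed, the first two terms form a positive semidefinite matrix whose null space is the range of $s$, and the third is semidefinite and is definite on that range.

Vector norms are Euclidean, and $X\succeq Y$ means that $X-Y$ is symmetric positive semidefinite.

### 2.1. Rotated Steps

Our starting point is that $y$ is the gradient, with respect to the matrix $s$, of

$$\Phi(s)=\sum_{i=1}^p\bigl[f_i(x_i+s_i)-f_i(x_i)-g_i^Ts_i\bigr].$$

If $K$ is skew-symmetric, the derivative of $\Phi(se^{tK})$ at $t=0$ is $\operatorname{tr}(y^TsK)$. Thus $s^Ty$ is symmetric exactly when $s$ is a stationary point of $\Phi$ on the set $\{sQ:Q^TQ=I\}$. This set is compact, so symmetry can always be achieved by mixing the columns of a given step.

Definiteness comes from moving uphill. Suppose that each $f_i(x)-\frac\mu2\|x\|^2$ is convex, and repeat the operation

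$$M=s^T(y-\mu s),\qquad M=WP,\qquad s\leftarrow sW, \tag{2}$$

recomputing $y$ each time. Here $W$ is orthogonal and $P\succeq0$, so that $WP$ is a polar decomposition. This is the ascent method of [1, 6], applied to the convex function $\Phi(s)-\frac\mu2\|s\|_F^2$, whose gradient is $y-\mu s$. Since $\|sW\|_F=\|s\|_F$, convexity gives

$$\Phi(sW)-\Phi(s)\ \ge\ \operatorname{tr}\bigl[M^T(W-I)\bigr]=\operatorname{tr}P-\operatorname{tr}(WP)=\tfrac12\|(W-I)P^{1/2}\|_F^2 .$$

The iterates stay in a compact set, so the right-hand sides have a finite sum and the matrices $P$ are bounded. Hence $M-P=(W-I)P$ tends to zero, and $M\succeq0$ at every limit point. This proves our first result.

**THEOREM 1.** *Suppose that each $f_i(x)-\frac\mu2\|x\|^2$ is convex. For any step $s^0$ there is an orthogonal matrix $Q$ such that $s=s^0Q$ satisfies*

$$s^Ty=y^Ts\succeq\mu\,s^Ts .$$

*Every limit point of (2), started from $s^0$, is such a step. If $\mu>0$ and $s^0$ has rank $p$, then $s$ is admissible.*

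The constant $\mu$ is the same as in the scalar inequality, however nearly dependent the columns are. One pass of (2) costs $p$ gradient evaluations, which can be done in parallel, and $O(np^2)$ operations.

### 2.2. Conjugate Steps

If all of $\alpha$ is allowed to vary, we can dispense with convexity and make $s^Ty$ diagonal. We adapt the maximal-determinant proof of Auerbach's lemma on biorthogonal bases; see Taylor [11].

Suppose that $f_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Fix $\lambda>0$, and consider

$$J(\alpha)=\Phi(\hat s\alpha)-\lambda\log\det\alpha,\qquad\det\alpha>0 .$$

We have $\Phi(\hat s\alpha)\ge\|\alpha\|_F-C$ for some constant $C$, and $\det\alpha\le\|\alpha\|_F^p$. Therefore $J\to\infty$ when $\|\alpha\|_F\to\infty$ or $\det\alpha\to0$, and $J$ has a minimizer. At any stationary point,

$$\hat s^Ty-\lambda\alpha^{-T}=0 .$$

Multiplying by $\alpha^T$, we obtain the following result.

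**THEOREM 2.** *Suppose that $f_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ for each $i$. Then, for every subspace $\mathcal S$ of dimension $p$ and every $\lambda>0$, there is a step $s$ spanning $\mathcal S$ with $s^Ty=\lambda I$.*

We call such a step *conjugate*.

### 2.3. Decrease for Quadratics with Different Hessians

Neither construction takes account of descent. Let

$$d_i=f_i(x_i)-\min_{z\in\mathcal S}f_i(x_i+z)$$

be the decrease available to the $i$th function. We first consider quadratics with different Hessians $G_i$. These are the local models for the first kind of problem in Section 1.

**THEOREM 3.** *Let $p\ge2$, let $f_1,\dots,f_p$ be strictly convex quadratics, and let $0<\theta<1/2$.*

*(a) For any index $i$, there is an admissible step that decreases $f_i$ by at least $\theta d_i$ and whose other columns are as short as we please.*

*(b) There is an admissible step that decreases $\sum f_i$ by at least $(\theta/p)\sum d_i$.*

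Section 4 shows that no fraction above $1/2$ can be guaranteed in (a), and none above $1/p$ in (b).

The proof eliminates one column at a time. This produces indefinite forms, so we work with arbitrary quadratic forms $q_1,\dots,q_m$ on a space of dimension $m$, and write $q_j(\cdot,\cdot)$ for the associated bilinear forms. Call a basis $a_1,\dots,a_m$ *admissible* if there is an inner product $\beta$ such that

$$\beta(a_j,\cdot)=q_j(a_j,\cdot),\qquad j=1,\dots,m .$$

This property survives multiplication of the $a_j$ by nonzero scalars. For the forms $z^TG_jz$ on $\mathcal S$, an admissible basis is an admissible step, because $s_i^Ty_j=\beta(s_i,s_j)$.

Call a nonzero vector $a$ *generic* if $q_i(a)\ne q_j(a)$ whenever the forms $q_i$ and $q_j$ are different. Generic vectors are dense. Given a generic $a$ and an index $i$ with $q_i(a)>0$, set

$$\mathcal W=\{z:q_i(a,z)=0\},\qquad\pi_j=q_j(a)-q_i(a),$$

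and define reduced forms on $\mathcal W$ by

$$q_j'(z)=q_j(z)-\frac{q_j(a,z)^2}{\pi_j},\qquad j\ne i. \tag{3}$$

If $q_j=q_i$, then $q_j(a,z)=0$ on $\mathcal W$, and quotients with denominator $\pi_j$ are taken to be zero.

**LEMMA 1.** *If the reduced forms have an admissible basis, then the original forms have one with $a_i=a$.*

*Proof.* Let $z_j$, $j\ne i$, be the basis of $\mathcal W$, with inner product $\beta$. Extend $\beta$ to the whole space by making $a$ orthogonal to $\mathcal W$ and setting $\beta(a,a)=q_i(a)$. Then $\beta(a,\cdot)=q_i(a,\cdot)$. For $j\ne i$ let

$$a_j=z_j+t_ja,\qquad t_j=-q_j(a,z_j)/\pi_j .$$

These vectors and $a$ form a basis. We have

$$q_j(a_j,a)=q_j(z_j,a)+t_jq_j(a)=t_jq_i(a)=\beta(a_j,a),$$

and for $w\in\mathcal W$,

$$q_j(a_j,w)=q_j(z_j,w)+t_jq_j(a,w)=q_j'(z_j,w)=\beta(a_j,w).\qquad\blacksquare$$

**LEMMA 2.** *If one of the forms $q_1,\dots,q_m$ is positive definite and each has at least $m-1$ positive eigenvalues, then there is an admissible basis.*

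*Proof.* The case $m=1$ is clear. Let $m\ge2$, and let $q_m$ be positive definite. Diagonalizing $q_1$ with respect to $q_m$, we find a nonzero vector such that $q_1$ is positive definite on its $q_m$-orthogonal complement. Nearby vectors have the same property. Let $a$ be a generic one.

Choose $i$ to maximize $q_i(a)$. Then $q_i(a)\ge q_m(a)>0$, and $\pi_j<0$ unless $q_j=q_i$. By (3), $q_j'\ge q_j$ on the hyperplane $\mathcal W$, so each $q_j'$ has at least $m-2$ positive eigenvalues. If $i\ne m$, then $q_m'$ is positive definite. If $i=m$, then $q_1'$ is positive definite by the choice of $a$. The result follows by induction and Lemma 1. ∎

*Proof of Theorem 3.* For (a) we may take $i=1$. Choose coordinates on $\mathcal S$ in which

$$f_1(x_1+z)-f_1(x_1)=\gamma^Tz+\tfrac12z^Tz .$$

Then $d_1=\|\gamma\|^2/2$, and $\gamma\ne0$ because $\mathcal S$ contains a descent direction for $f_1$. Let $A$ be the matrix of $q_2$ in these coordinates.

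For a generic unit vector $a$, each reduced form (3) differs from a positive definite form by rank at most one. It therefore has at least $p-2$ positive eigenvalues. By Lemmas 1 and 2, $a$ is the first vector of an admissible basis provided that $q_2'$ is positive definite. This is so if $A=I$. It is also so if either

$$a^TAa<1\qquad\text{or}\qquad a^TA^{-1}a<1. \tag{4}$$

In the first case $\pi_2<0$. In the second, $A-aa^T$ is positive definite, and $q_2'$ is its Schur complement with respect to $a$.

Suppose that $A\ne I$. If $A\preceq I$ or $A\succeq I$, the unit vectors satisfying (4) are dense in the sphere. Otherwise $A$ has eigenvalues on both sides of 1. The closure of the set (4) then contains all unit vectors in the invariant subspace for the eigenvalues at most 1, and all unit vectors in its orthogonal complement. The projection of $\gamma$ on one of these two subspaces has squared length at least $\|\gamma\|^2/2$.

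The set (4) is open. In every case, then, there is a generic unit vector $a$ for which $q_2'$ is positive definite and $(\gamma^Ta)^2>\theta\|\gamma\|^2$. The column $s_1=-(\gamma^Ta)a$ decreases $f_1$ by $(\gamma^Ta)^2/2>\theta d_1$, and the other columns can be scaled at will.

For (b), apply (a) to the largest $d_i$, with a slightly larger $\theta$, and make the other columns sufficiently short. ∎

### 2.4. Decrease for General Functions

One might expect Theorem 3 to hold with a smaller constant for functions that are nearly quadratic. It does not, even if the step may leave $\mathcal S$.

**THEOREM 4.** *Let $2\le p\le n$, $k\ge2$, and $\epsilon>0$. There are a smooth strongly convex function $f$, within $\epsilon$ of $\frac12\|x\|^2$ in the $C^k$ norm, functions $f_i=f+b_i^Tx$, and points $x_i$ with linearly independent gradients, such that the following holds for $B=I$. Every $s\in R^{n\times p}$ of rank $p$ with $s^Ty=y^Ts$ decreases $\sum f_i$ by at most $\epsilon\sum d_i$.*

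*Proof.* Write $x=(t,z)$ with $t\in R$, and let $e_j$ be the coordinate vectors. Choose $0<\delta\le1/2$ with $3\delta^2\le\epsilon$, and let

$$h(x)=\tfrac13t^3+\delta^2t\|z\|^2,\qquad\nabla h(x)=\bigl(t^2+\delta^2\|z\|^2,\ 2\delta^2tz\bigr).$$

For $x\ne0$, the first component of $\nabla h$ is positive, and the remaining part has norm at most $\delta$ times the first.

Let $\chi$ be smooth, equal to 1 for $\|x\|\le5$ and to 0 for $\|x\|\ge6$. Set $f=\frac12\|x\|^2+\eta\chi h$, with $\eta>0$ so small that the $C^k$ bound holds and $\nabla^2f\succeq\frac12I$. Take $\|x_1\|=11$ and $x_2=\dots=x_p=0$. Choose the $b_i$ so that $g_1=e_1$ and $g_j=\delta e_j/\sqrt p$ for $j\ge2$. The step $-e_1$ shows that $d_1\ge1/2$.

We need only consider steps that do not increase $\sum f_i$. For these, strong convexity gives $\|s\|_F\le4\|g\|_F<5$. Hence

$$y_1=s_1,\qquad y_2=s_2+\eta\nabla h(s_2).$$

The equation $s_1^Ty_2=s_2^Ty_1$ becomes $s_1^T\nabla h(s_2)=0$. Since $s_2\ne0$, this forces $|e_1^Ts_1|\le\delta\|s_1\|$. Thus $f_1$ decreases by at most

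$$\delta\|s_1\|-\tfrac12\|s_1\|^2\le\delta^2/2 .$$

The other functions together decrease by at most $\sum_{j\ge2}\|g_j\|^2\le\delta^2$. The total is at most $3\delta^2/2\le\epsilon d_1$. ∎

The size $\eta$ of the nonquadratic term cancels from the symmetry equation. This is why closeness to a quadratic does not help.

## 3. MINIMIZING CONVEX FUNCTIONS USING CONJUGATE STEPS

By Theorem 4, one step of full rank cannot be relied on both to reduce the functions and to supply a symmetric update. We therefore use two steps in the same subspace. Starting from a symmetric positive definite $B^{(0)}$, iteration $k$ is as follows.

1. Let $\mathcal S$ be the range of $B^{-1}g$, and let $r\le p$ be its dimension. Stop if $r=0$.
2. Let $\bar x_i$ minimize $f_i$ over $x_i+\mathcal S$, for $i=1,\dots,p$.
3. Choose $\lambda_k>0$. For any $r$ of the functions, find a step $s$ from their points $x_i$ that spans $\mathcal S$ and has $s^Ty=\lambda_kI$. Form $\bar B$ by (1).

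Assume that the $f_i$ are twice continuously differentiable, with

$$\mu I\preceq\nabla^2f_i(x)\preceq LI,\qquad\mu>0,\quad\kappa=L/\mu. \tag{5}$$

Step 3 is then always possible, by Theorem 2. Each $\bar B$ is symmetric positive definite and satisfies $\bar Bs=y$ exactly. For quadratics with a common Hessian, (1) depends only on the range of $s$. In that case the algorithm coincides with the block-BFGS algorithm of [8] as long as the search directions remain independent, and it has the same finite termination property.

We analyze the general case with the function of Byrd and Nocedal [2],

$$\psi(B)=\operatorname{tr}B-\log\det B-n\ \ge0 .$$

Dividing the $f_i$, $B$, and $\lambda_k$ by a common constant leaves the iterates unchanged, so we may assume that $\mu+L=2$. Then $\mu L$ equals

$$\omega=\omega(\kappa)=\frac{4\kappa}{(\kappa+1)^2}\le1 .$$

Define

$$T=(s^TBs)^{-1}s^TB^2s,\qquad c=\frac{\det(s^TBs)^2}{\det(s^Ts)\det(s^TB^2s)} .$$

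If $U$ and $V$ are orthonormal bases of $\mathcal S$ and $B\mathcal S$, then $c=\det(U^TV)^2$. The singular values of $U^TV$ are at most 1, so each is at least $\sqrt c$. Every $g_i$ lies in $B\mathcal S$. Hence $\|\Pi g_i\|^2\ge c\|g_i\|^2$, where $\Pi$ is the orthogonal projector on $\mathcal S$.

Let $x_i^*$ minimize $f_i$, and put $E_i=f_i(x_i)-f_i(x_i^*)$. The trial point $x_i-\Pi g_i/L$ decreases $f_i$ by at least $\|\Pi g_i\|^2/(2L)$, and $\|g_i\|^2\ge2\mu E_i$. Therefore

$$\bar E_i\le(1-c/\kappa)E_i,\qquad i=1,\dots,p. \tag{6}$$

Next we show that $c$ cannot often be small. From (1) and conjugacy,

$$\operatorname{tr}\bar B=\operatorname{tr}B-\operatorname{tr}T+\sum_i\frac{\|y_i\|^2}{s_i^Ty_i},\qquad\det\bar B=\det B\,\frac{\det(s^Ty)}{\det(s^TBs)},$$

where the sum is over the $r$ columns of $s$. For the second formula, complete $s$ to a basis $[s,z]$ with $z^TBs=0$. In this basis $\bar B$ has leading block $s^Ty$ and Schur complement $z^TBz$.

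Now $\det(s^TBs)=c\,\det(s^Ts)\det T$. The eigenvalues of $T$ are positive, so $\operatorname{tr}T-\log\det T\ge r$. Since $s^Ty$ is diagonal, Hadamard's inequality gives

$$\frac{\det(s^Ty)}{\det(s^Ts)}\ge\prod_im_i,\qquad m_i=\frac{s_i^Ty_i}{\|s_i\|^2} .$$

Combining these facts, we obtain

$$\psi(\bar B)\le\psi(B)+\log c+\sum_i\left(\frac{\|y_i\|^2}{s_i^Ty_i}-1-\log m_i\right).$$

Each summand involves only one function. We have $y_i=\tilde G_is_i$, where $\tilde G_i$ is the mean Hessian along $s_i$, and (5) gives $\tilde G_i^2\preceq2\tilde G_i-\omega I$. The summand is thus at most $1-\omega/m_i-\log m_i$, which is at most $-\log\omega$. Hence

$$\psi(\bar B)\le\psi(B)+\log c-p\log\omega. \tag{7}$$

**THEOREM 5.** *Assume (5), and let $\psi_0=\psi\bigl(2B^{(0)}/(\mu+L)\bigr)$. The algorithm above either stops at the minimizers or has the following properties, for every $i$.*

*(a) For all $k\ge1$,*

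$$E_i^{(k)}\le\left(1-\frac{\omega(\kappa)^p}{\kappa}\,e^{-\psi_0/k}\right)^kE_i^{(0)} .$$

*(b) Suppose that $\lambda_k\to0$, and that $G\preceq\nabla^2f_j(x_j^*)\preceq\rho G$ for all $j$ and some positive definite $G$. Then*

$$\limsup_{k\to\infty}\bigl(E_i^{(k)}\bigr)^{1/k}\le1-\omega(\rho)^p/\rho .$$

*In particular, convergence is R-superlinear if $\rho=1$.*

*(c) If $\rho=1$ in (b), the Hessians are Lipschitz continuous, and $\sum\lambda_k<\infty$, then $x_i^{(k)}\to x_i^*$ Q-superlinearly.*

*Proof.* Summing (7) shows that the geometric mean of $c^{(0)},\dots,c^{(k-1)}$ is at least $\omega^pe^{-\psi_0/k}$. So is their arithmetic mean $\bar c$. By (6) and the inequality of the means, $E_i^{(k)}\le(1-\bar c/\kappa)^kE_i^{(0)}$. This proves (a).

The algorithm is invariant under linear changes of variables, so in (b) we may take $G=I$. By (a), $x_j\to x_j^*$. The columns of $s$ have length $O(\lambda_k^{1/2})$, by strong convexity. The derivation of (6) and (7) used (5) only on the segments joining $x_j$ to $x_j^*$, to $x_j+s_j$, and to the trial point, and these segments shrink to $x_j^*$. For any $\kappa'>\rho$, we can therefore apply (a) from some iteration onward, with local bounds of ratio $\kappa'$. Let $k\to\infty$ and then $\kappa'\to\rho$.

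In (c), the eigenvalues of the Hessians on those segments lie in $[1-\delta_k,1+\delta_k]$, where

$$\delta_k=O\Bigl(\max_j\|x_j^{(k)}-x_j^*\|+\lambda_k^{1/2}\Bigr).$$

By (a), $\sum\delta_k^2<\infty$. For large $k$, (6) and (7) hold with $\mu=1-\delta_k$, $L=1+\delta_k$, and $\omega=1-\delta_k^2$. Summing (7) gives $\sum\log(1/c^{(k)})<\infty$, so $c^{(k)}\to1$ and the factor in (6) tends to zero. Finally, $E_i$ lies between fixed positive multiples of $\|x_i-x_i^*\|^2$. ∎

The theorem makes no assumption on the linear independence of the search directions. The bound in (b) does not involve the condition number of any of the Hessians.

## 4. SOME EXAMPLES

In these examples $n=p$, the search subspace is the whole space, and the $f_i$ are quadratics with Hessians $G_i$.

*Averaging and rotating.* Let $p=2$, $G_1=I$, and $G_2=9I$, and suppose that exact minimization gives $s_1=(1,0)^T$ and $s_2=(1,1)^T$. Then

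$$s^Ty=\begin{pmatrix}1&9\\1&18\end{pmatrix}.$$

Its symmetric part has determinant $-7$, so averaging with the transpose does not give a positive definite matrix. The rotation that maximizes $\Phi$ makes the columns orthogonal and assigns the longer one to $f_2$. It gives

$$s^Ty=\tfrac12\operatorname{diag}\bigl(3-\sqrt5,\ 9(3+\sqrt5)\bigr).$$

*The constant $1/2$.* Let $G_1=I$ and $G_2=\dots=G_p=A$, where $A=\operatorname{diag}(\tau,\tau^{-1},\dots,\tau^{-1})$. Let $g_1=(e_1+e_2)/\sqrt2$, so that $d_1=1/2$. For an admissible step, $\bar B$ agrees with $A$ on $s_2,\dots,s_p$. Thus $\bar B-A$ has rank at most one, and either $A\preceq\bar B$ or $A^{-1}\preceq\bar B^{-1}$.

Write $s_1=(t,z)$ with $t\in R$. Since $\bar Bs_1=s_1$, either $\tau t^2\le\|s_1\|^2$ or $\tau\|z\|^2\le\|s_1\|^2$. The decrease in $f_1$ is therefore at most

$$\frac{(g_1^Ts_1)^2}{2\|s_1\|^2}\le\frac{(1+\tau^{-1/2})^2}{2}\,d_1 .$$

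Letting $\tau\to\infty$ shows that the constant in Theorem 3(a) is best possible for every $p\ge2$.

*The factor $p$.* Let $G_i=\sigma_iI$ with distinct $\sigma_i$ close to 1. Let the $g_i$ be independent and close to one unit vector $e$. Symmetry requires $(\sigma_i-\sigma_j)s_i^Ts_j=0$, so the normalized columns $u_i$ of an admissible step are orthonormal. The total decrease is at most $\sum(g_i^Tu_i)^2/(2\sigma_i)$. In the limit this is $\frac12\sum(e^Tu_i)^2=\frac12$, while $\sum d_i$ tends to $p/2$. No fraction above $1/p$ can be guaranteed, even when the Hessians are arbitrarily close to one another.

## 5. CONCLUDING REMARKS

A line search has two tasks: it makes the update positive definite, and it guarantees progress. In the block case the step matrix can perform the first task for all functions of superlinear growth. It can perform both for strictly convex quadratics, with a loss of order $p$. It cannot always perform both for other functions, unless columns are dropped.

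Schnabel [9] identified the condition on $s^Ty$. His secant pairs come from past iterations and cannot be chosen afresh, and he restored symmetry by perturbing $y$. Gratton, Malmedy, and Toint [4] and Scieur et al. [10] keep symmetry and fit the secant equations approximately. Lee and Sun [7] symmetrize the update and add a diagonal shift. Gao and Goldfarb [3] prove global and superlinear convergence of a block-BFGS method for a single function, taking for $y$ the product of a Hessian with $s$. Theirs is the closest result to Theorem 5. Here $y$ consists of unaltered gradient differences, its columns may come from functions with different Hessians, and the secant equations hold exactly.

Several of our tools are borrowed. For quadratic forms and orthonormal columns, the symmetry condition and the polar iteration of Section 2.1 appear in the study of sums of heterogeneous quadratic forms by Bolla et al. [1]. Journée et al. [6] treat the iteration for general convex functions. The potential in Section 3 is from [2], and Jin, Jiang, and Mokhtari [5] obtained bounds of the form in Theorem 5(a) for $p=1$. To our knowledge, the use of these tools to choose secant steps is new, as are Theorems 3 and 4.

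Some matters remain unsettled. The best fraction in Theorem 3(b) has been located only between $1/(2p)$ and $1/p$. We do not know whether the exponential dependence on $p$ in Theorem 5 is necessary. A conjugate step requires an inner minimization in at most $p^2$ variables, which we have assumed to be exact, like the subspace searches. We have not studied inexact versions or their practical cost.
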